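# Linear Delay for Recursion Schemes of Arbitrary Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous normal form of a recursion scheme shows, above every node of the generated tree, the silent steps spent on finding that node. At level $k$ their number can be a tower of $k-1$ exponentials in the depth of the node. We ask how much of this delay is forced by the tree.

Every scheme of level $k$ that generates a total tree can be effectively transformed into a scheme of level at most $k$ for the same tree whose delay at depth $d$ is $O(d)$. Safety is not assumed. As long as the level is not raised, this is optimal: for each $k\ge2$ there is a tree of level $k$ all of whose schemes of level at most $k$ have delay $\Omega(d)$.

## 1. Introduction and Related Work

A recursion scheme is a finite description of an infinite tree. It is also a program that prints this tree. The decidability theorems of Knapik, Niwiński and Urzyczyn [10] and of Ong [16] are about the tree, and do not depend on how long the program takes.

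Aehlig's finite semantics [1] sees more. It works with the *continuous normal form* [2, 14], in which every inspected application leaves a constructor $\mathcal R$ and every beta-reduction leaves a constructor $\beta$. These delay constructors are needed because the work preceding a symbol of the normal form is unbounded. Even for a fixed scheme it can be an iterated exponential of the depth at which the symbol appears.

Such a delay may be the fault of the scheme, as when the identity is composed with itself many times. But it may also be that every program for the tree has to wait. So we consider the following problem.

> Given a recursion scheme of level $k$ that generates a total tree, how small can the blocks of delay constructors be made by passing to another scheme of level at most $k$ for the same tree?

We show that blocks of length $O(d)$ at depth $d$ can always be achieved. Only the constant factor depends on the scheme. For every $k\ge2$ this cannot be improved.

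The idea is to compute a bounded initial part of every value in advance and to pass only the remaining pieces at run time. This yields a normal form in which no function hands control to one of its arguments before a symbol has been printed. A silent computation then just follows a chain of existing closures. A second use of the same construction prevents long chains built at different times from being joined end to end. The normal form also serves for the lower bound, where it shows that the work in a periodic computation either stays bounded or grows at least linearly.

At level 1, bounded delay follows from the analogue of Greibach's normal form; see Courcelle [4]. At higher levels the closest results known to the author are the pumping lemmas of Kartzow and Parys [9] and of Kobayashi [11], whose bounds are iterated exponentials. Lemma 7.1 below is a variant of these. Unproductive computation has been removed from compositions of macro tree transducers by Inaba and Maneth [8], and from unsafe tree grammars of order two by Kobayashi, Inaba and Tsukada [12]. Reduction counts have been used to distinguish lambda terms with the same Böhm tree [5]. Our schemes are deterministic; non-deterministic ones can generate languages that are not even context-sensitive [18].

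Splitting a value into a known part and residual components is an idea from partial evaluation [15]. Gallot, Lemay and Salvati [6] use finitely many templates in a related way for linear terms. Our gap lemma is close in spirit to Parys' description of terms transforming numerals [17] and to the pumping argument of Asada and Kobayashi [3].

Section 2 defines the delay. Section 3 gives two syntactic conditions that together imply linear delay. Section 4 introduces the translation, Section 5 proves it correct, and Section 6 uses it to establish the two conditions. Sections 7 and 8 contain the lower bound, and Section 9 collects the results.

## 2. Recursion Schemes and Their Delay

Simple types are built from $\iota$. The *order* of $\iota$ is $0$, and that of $\vec\rho\to\iota$ is one more than the largest order in $\vec\rho$. A *recursion scheme* has finitely many first-order terminals, finitely many non-terminals including a start symbol $S:\iota$, and one rule $F\vec x=e$ for each non-terminal. Here $e$ is an applicative term of ground type. The *level* is the largest order of a non-terminal. We also allow abstractions in rules. If the variables have order below $k$, they can be factored out as new non-terminals without exceeding level $k$.

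A *state* is a closed applicative term of ground type. A *rewriting step* replaces the state $F\vec t$ by $e[\vec t/\vec x]$. A state $\mathfrak f\vec t$, with $\mathfrak f$ a terminal, yields a node whose children are generated by $\vec t$. The scheme and its tree are *total* if every node is found after finitely many steps.

For states with $m$ arguments, the continuous normal form of [1] is given by

$$(F\vec t\,)^\beta=\mathcal R^m\beta^m\,(e[\vec t/\vec x])^\beta,\qquad (\mathfrak f\vec t\,)^\beta=\mathcal R^m\,\mathfrak f(t_1^\beta,\dots,t_m^\beta).$$

So, for a total scheme, $S^\beta$ is the generated tree with a finite block of delay constructors above each node.

**Definition 2.1.** The *delay* $\delta_G(d)$ of a total scheme $G$ is the largest length of a block above a node of depth at most $d$. Depth is measured in the generated tree.

**Remark 2.2.** In a total scheme only boundedly many rules without parameters are applied in succession. Hence the length of a block and the corresponding number of rewriting steps bound each other linearly.

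We write $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$.

**Example 2.3.** Let $k\ge2$. Take terminals $\mathsf f,\mathsf a,\mathsf b,\mathsf{nil}$ of arities $2,1,1,0$, and put

$$w_n=\prod_{i<n}\mathsf b\,\mathsf a^{\exp_{k-1}(i)}\quad(n\le\infty),\qquad T_k=\mathsf f(w_0\,\mathsf{nil},\ \mathsf f(w_1\,\mathsf{nil},\ \mathsf f(w_2\,\mathsf{nil},\dots))).$$

Let $\tau_0=\iota$ and $\tau_{j+1}=\tau_j\to\tau_j$. Put $W_0=\mathsf a$, and for $j\ge1$ let $W_j:\tau_{j+1}$ compose its argument with itself. Then $T_k$ is generated at level $k$ by

$$\begin{aligned}
S&=F\,(\lambda x.x)\,W_{k-2},\\
F\psi\varphi&=\mathsf f\,(\psi\,\mathsf{nil})\,\bigl(F\,(\lambda x.\psi(\mathsf b(\varphi\,W_{k-3}\cdots W_0\,x)))\,(W_{k-1}\varphi)\bigr).
\end{aligned}$$

For $k=2$ the list $W_{k-3}\cdots W_0$ is empty. Replacing $\mathsf a$ by the identity gives a scheme of delay $\exp_{k-1}(\Omega(d))$.

## 3. Ranked Schemes and Their Runs

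Our translation may remove parameters and so lower the order of a type. It is convenient to keep an upper bound for the order that does not change. Fix $k\ge1$.

**Definition 3.1.** A *ranked type* consists of a list of ranked argument types and a *rank* in $\{0,\dots,k\}$ exceeding all their ranks. Types may also carry labels, and differently labelled types count as different.

A *ranked scheme* has variables of rank below $k$ and non-terminals of rank $k$. Terminals take arguments of rank $0$ and count as having rank $\infty$. *Expressions* and *arguments* are given by

$$e::=h\,A_1\ldots A_m,\qquad A::=x\mid\lambda\vec z.e.$$

The *head* $h$ is a variable, non-terminal or terminal, supplied with all its arguments. An argument has the type of the position it fills. Rules have the form $F=\lambda\vec z.e$, with a closed abstraction of the type of $F$. The list $\vec z$ may be empty.

An argument $x$ is called *bare*. The head of $\lambda\vec z.h\vec A$ is $h$, and the arguments $\vec A$ are said to *stand in* this abstraction.

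A scheme of level at most $k$ becomes a ranked scheme by $\eta$-expansion, with orders as the ranks of variables. Conversely, forgetting ranks and factoring out all abstractions gives a scheme of level at most $k$. Its rewriting steps are the steps of the following form of Krivine's machine [13].

A *closure* is an abstraction with an environment, which assigns closures to its free variables. A non-terminal stands for its rule with the empty environment. A step *enters* a closure of $\lambda\vec z.h\vec A$ with a list of closures for $\vec z$. In the extended environment it looks up the bare arguments and *creates* closures for the others. If $h$ is not a terminal, the next step enters the closure of $h$ with the resulting list. Otherwise $h$ is output, and we continue with any one closure of the list. The steps that lead from the previous terminal to the terminal at depth $d$ form *phase* $d$ of the path.

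**Definition 3.2.** A ranked scheme is *$r$-monotone* if every abstraction of rank $q$ has a head of rank at least $\min(q,r)$. It is *monotone* if it is $k$-monotone.

Every ranked scheme is $0$-monotone.

**Lemma 3.3.** *In a monotone scheme, the ranks of the closures entered do not decrease during a phase. Each of these closures is a non-terminal or was created in an earlier phase.*

*Proof.* The head of an abstraction has at least the rank of that abstraction, so it is not one of its parameters. Hence the next closure is a non-terminal or belongs to the environment of the present closure. In the latter case it was created no later than the present one. The first closure of a phase is $S$ or was created before the phase. ∎

It remains to control how long a phase stays at one rank.

**Definition 3.4.** A *link* is an argument $\lambda\vec y.z\vec A$ whose head $z$ is a variable of the same rank as the argument. It is *near* if $z$ is a parameter of the abstraction in which the link stands, and *far* otherwise.

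Rank $s$ is *tidy* if the types of rank $s$ are labelled *old* or *local* such that

- every link of old type is far;
- no argument of local type is bare;
- every link of local type is near and has a head of local type.

**Proposition 3.5.** *Let a total ranked scheme be monotone, have no links of rank $0$, and have tidy ranks $1,\dots,k-1$. Then phase $d$ has $O(d+1)$ steps.*

*Proof.* Let $L_s(d)$ be the largest number of closures of rank $s$ entered in a phase numbered at most $d$, on any path. These closures are consecutive, and for $s<k$ all but the last are links. So $L_0(d)\le1$. The head of a rule is a terminal or a non-terminal. By totality, $L_k(d)$ is therefore at most the number of non-terminals.

Let $0<s<k$. Consider an old link, created while entering a closure $B$. As the link is far, the closure of its head belongs to the environment of $B$. By Lemma 3.3, that closure was created in an earlier phase than the link. Local links are followed only by local closures. Hence the old links are consecutive, their phases of creation strictly decrease, and there are at most $d$ of them.

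Next consider a local link, again created while entering $B$. Its head is a local parameter of $B$, so $B$ has rank above $s$. The argument supplied for this parameter was not bare. Its closure was therefore created in the immediately preceding step of the same phase. Thus successive local links were created in distinct steps of a single phase, and each of these steps entered a closure of rank above $s$.

Altogether,

$$L_s(d)\le d+1+\sum_{s'>s}L_{s'}(d).$$

The claim follows by downward induction on $s$. ∎

## 4. Finitary Shapes and the Translation

We start with an example of what is to be computed in advance.

**Example 4.1.** The function $\lambda fx.f(fx)$ hands control to its parameter at once. Write it as

$$\lambda fx.f(c\,f\,x),\qquad c=\lambda fx.\checkmark(fx),$$

where $\checkmark$ is a dummy terminal. The caller can now perform the first call of $f$ itself. Only $c$ is passed around, and $c$ starts by printing a symbol.

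If $X$ and $Y$ have this form, with components $c_X$ and $c_Y$, then so does $\lambda f.X(Yf)$. Its component is

$$\lambda fx.\,c_Y\,f\,\bigl(c_X\,(\lambda y.f(c_Yfy))\,x\bigr).$$

The head is $c_Y$, and no further dummy is needed. So repeated composition does not pile up dummies.

The translation has a parameter $r$ and is used in two settings. Each declares certain types to be *split*.

- **Setting I.** Here $0\le r<k$, the source scheme is $r$-monotone, and the types of rank $>r$ are split.
- **Setting II.** Here $1\le r<k$, the source scheme is monotone, and the types of rank $\ge r$ are split. Beforehand, each bare variable $z$ of rank $r$ is replaced by $\lambda\vec y.z\vec y$. This affects neither monotonicity nor the tidiness of higher ranks.

A variable, non-terminal or argument is split if its type is. For convenience we list split parameters first.

The target scheme has a new unary terminal $\checkmark$, called a *tick*. Its *plain* variables have the source types of rank at most $r$; the unsplit source variables are among them. Its other variables and its non-terminals are called *cuts*. The type of a cut is labelled with a *height* in $\{0,\dots,r\}$.

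**Definition 4.2.** A *template of height $q$ over* a list $\vec v$ of variables is one of the following.

- A *hole* $c\,\vec v$, where $c$ is a cut of height $q$ not in $\vec v$.
- An expression $x\,A_1\ldots A_m$, where $x$ is plain of rank $q$. Each $A_i$ is a plain variable or has the form $\lambda\vec u.E$, with $E$ a template over $\vec v\vec u$ whose height is the rank of $A_i$.

**Definition 4.3.** The *shapes* of a split type $\rho$, and their *components*, are defined by induction on the rank. A shape gives, for each tuple $\vec\pi$ of shapes of the split argument types, a template $E_{\vec\pi}$ of height $r$ over $\vec p\,\vec y$. Here $\vec p$ lists disjoint copies of the components of $\vec\pi$, and $\vec y$ lists the unsplit parameters.

Different holes use different cuts. These cuts have the rank of $\rho$, and inherit its label old or local if it has one. The components of the shape are the free variables of its templates other than the respective $\vec p\,\vec y$. We identify shapes up to renaming and fix an order of their components.

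In Setting II we admit fewer shapes. At rank $r$ the single template must not be a hole. At ranks above $r$ all templates must be holes.

Heights strictly decrease inside a template, and there are finitely many plain types. So every split type has finitely many shapes. Components of a shape of $\rho$ have at most the rank of $\rho$. The parameters of its holes have smaller rank, as Definition 3.1 requires.

The following invariant will bound the number of ticks.

**Definition 4.4.** A plain type of rank $q$ has *grade* $2q$, and a cut type of height $q$ has grade $2q+1$. Terminals of the source have grade $\infty$. A target expression or argument is *well-graded* if each abstraction in it satisfies the following.

- If it is plain, its head has at least its grade.
- If it has a cut type, either its head is a source terminal or a cut of at least its grade, or its body is $\checkmark e$, where the head of $e$ has strictly greater grade than the abstraction.

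Ticks occur nowhere else.

A template of height $q$ is well-graded, and its head has grade at least $2q$.

**Lemma 4.5.** *In a well-graded expression, substitute well-graded arguments for plain variables and for cuts that do not occur as heads. Then the normal form is well-graded, and the grade of the head has not decreased.*

*Proof.* Induction on the largest rank of a substituted plain variable, with a side induction on the expression. A head that is not replaced by an abstraction keeps its grade, and we apply the side induction hypothesis to the arguments.

Suppose the head $x$ is replaced by $\lambda\vec z.e$. After treating the arguments, we have to substitute them for $\vec z$ in $e$. These variables are plain and of smaller rank than $x$, so the main induction hypothesis applies. The head of $e$ has at least the grade of $x$. ∎

**Definition 4.6 (Factorisation).** Let $e$ be well-graded, with a head of grade at least $2q$. We *factor $e$ at height $q$ over $\vec v$* as follows.

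If the head is plain of rank $q$, keep it and its bare arguments. For every other argument $\lambda\vec u.e'$, factor $e'$ over $\vec v\vec u$, at the height given by the rank of that argument.

Otherwise replace $e$ by a hole $c\,\vec v$ of height $q$. The *value* of $c$ is $\lambda\vec v.\checkmark e$ if the head of $e$ is plain, and $\lambda\vec v.e$ if it is not.

A plain variable that remains free in the resulting template, and is not in $\vec v$, has itself as its value.

Well-gradedness supplies the hypothesis of each recursive call. A tick is inserted only before a plain head of rank above $q$, which has grade above $2q+1$. So all values are well-graded. Substituting the values into the template, normalising, and erasing the inserted ticks gives back $e$.

**Definition 4.7 (Translation).** Suppose each split symbol in scope has been given a shape, with fresh names for its components. We translate an expression or unsplit argument to one of the same kind, marked by $*$. We translate a split argument to a shape together with a value for each component.

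1. For unsplit arguments, $x^*=x$ and $(\lambda\vec z.e)^*=\lambda\vec z.e^*$.
2. If $h$ is a terminal or an unsplit variable, then $(h\vec A)^*=h\vec A^*$.
3. Let $h$ be split, with templates $E_{\vec\pi}$. Suppose its split arguments $\vec A$ translate to shapes $\vec\pi$ and values $\vec C$, and let $\vec D$ be its unsplit arguments. Then $(h\vec A\vec D)^*$ is the normal form of $E_{\vec\pi}[\vec C/\vec p,\vec D^*/\vec y]$.
4. A bare split variable translates to its shape, with its components as bare values.
5. For a split abstraction $\lambda\vec x\vec y.e$, give the split parameters $\vec x$ each tuple $\vec\pi$ of shapes in turn. Factor the resulting $e^*$ at height $r$ over $\vec p\,\vec y$. Collect the templates and the values.
6. There is one exception to clause 5. In Setting II, an argument $\lambda\vec y.e$ of rank $r$ that is not a near link gets the template $x\vec y$. Its only component $x$ is plain and has the value $\lambda\vec y.e^*$.

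**Lemma 4.8.** *The translation is defined, and its results are well-graded. If the head of $e$ is split, then the head of $e^*$ has grade at least $2r$. Otherwise $e$ and $e^*$ have the same head.*

*Proof.* Induction on the syntax. Clauses 2 and 4 are immediate. Clause 3 follows from Lemma 4.5, as the cuts in $\vec p$ occur only bare in $E_{\vec\pi}$.

In clause 1, an abstraction of rank $q\le r$ has a head of rank at least $q$. So its translation has a head of grade at least $2q$. A split abstraction has a head of rank at least $r$, in either setting. Hence the head of $e^*$ has grade at least $2r$, as needed in clauses 5 and 6.

It remains to see that clause 5 yields admitted shapes in Setting II. An abstraction of rank above $r$ has as head a terminal or a symbol of rank above $r$. So the head of $e^*$ is a terminal or a cut, and factorisation gives a hole, without a tick. A near link of rank $r$ has a head whose template starts with a plain component of rank $r$. This component is the head of $e^*$, and factorisation keeps it. ∎

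To translate a whole scheme we need shapes for the non-terminals. We use only shapes all of whose components are cuts; such shapes exist, since all templates may be holes. Rules are closed. So, given an assignment of such shapes, translating the rules by clause 5 gives another such assignment. Call an assignment *consistent* if it is reproduced.

There are finitely many assignments, so iteration leads into a cycle, of length $p$ say. Make $p$ copies of the rules, indexed modulo $p$, and let copy $i$ refer to the non-terminals of copy $i-1$. This changes neither the tree nor monotonicity nor tidiness, and the cycle is a consistent assignment for the copied scheme.

Given a consistent assignment, the *target scheme* has the components of the non-terminals as its non-terminals, and their values as its rules. The template of $S$ has no plain variable available, so it is a hole. Its cut is the new start symbol.

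## 5. Approximation Relation and Proof of Correctness

We have not chosen a least assignment in any sense. For total schemes every consistent assignment will do, because one inequality between the trees suffices.

**Theorem 5.1.** *If the source scheme is total, so is the target. Its tree is obtained from the source tree by inserting at most $r+1$ ticks above each node.*

*Proof.* Use the standard model, in which $\iota$ denotes the partial trees ordered by approximation $\sqsubseteq$, and function types denote continuous functions. Interpret $\checkmark$ as the identity.

By induction on a split type, define a relation between an element $v$ and a shape $\pi$ with elements $\vec\gamma$ for its components. We put $v\lhd(\pi,\vec\gamma)$ if

$$v\,\vec w\,\vec\xi\ \sqsubseteq\ [\![E_{\vec\pi}]\!](\vec\gamma,\vec\gamma_1,\dots,\vec\gamma_m,\vec\xi\,)$$

whenever $w_i\lhd(\pi_i,\vec\gamma_i)$ for the split parameters and $\vec\xi$ are arbitrary elements for the unsplit ones.

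Suppose that every split symbol is related to its shape and components, and that unsplit variables have the same meaning on both sides. We claim that expressions and unsplit arguments are below their translations, and that split arguments are related to theirs.

This follows by induction on the syntax. Clauses 1 and 2 use monotonicity of application, and clause 4 is the assumption. Clause 3 uses monotonicity in the unsplit arguments and then the definition of $\lhd$. In clauses 5 and 6, each template with the values substituted denotes $[\![e^*]\!]$, so the induction hypothesis for $e$ applies.

The least element is related to everything. By the claim and consistency, every finite iterate of the source rules is related to the meaning of the target non-terminals. Taking the supremum at $S$, the source tree is below the target tree with ticks erased. A total tree is maximal, so these two trees are equal.

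Finally, run the target between two source terminals. The closure of a symbol has the type, and hence the grade, of that symbol. Disregard the steps that enter the argument of a tick. By Definition 4.4, the grades of the other closures entered never decrease, and they increase strictly at each tick. Ticks are output only at the grades $1,3,\dots,2r+1$. So there are at most $r+1$ in succession. ∎

## 6. Making Schemes Monotone and Tidy

After a translation we regard its tick as an ordinary terminal and forget the heights.

**Lemma 6.1.** *In Setting I the target is $(r+1)$-monotone.*

*Proof.* All cuts have rank above $r$. A plain abstraction of rank $q$ has as head a terminal, a cut, or a plain variable of rank at least $q$. An abstraction of cut type has as head a terminal or a cut. ∎

**Lemma 6.2.** *In Setting II the target is monotone and its rank $r$ is tidy. Ranks above $r$ that were tidy remain so.*

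*Proof.* Templates contain only abstractions of rank below $r$. In clause 3, a template for a head of rank above $r$ is a hole, and a template for a head of rank $r$ has only parameters of rank below $r$. Hence the normalisations performed there never replace a head of rank at least $r$. They may copy or discard it, and substitute into its arguments for variables of rank below $r$.

Up to these substitutions, we therefore have the following description of the target.

- Every abstraction of rank $s>r$ is a value of a source abstraction $B$ of rank $s$. Its body is the translation of the body of $B$. Its head is the terminal heading $B$ or a component of the head of $B$, of the same rank as that head.
- Every argument of rank $s\ge r$ is a value of a source argument $A$ of rank $s$. Let $A$ stand in $B$. If $B$ has rank above $r$, the values of $A$ stand in values of $B$, whose parameters include the components of the split parameters of $B$. Otherwise they stand in abstractions of rank at most $r$, and cannot be near links.

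Monotonicity above rank $r$ follows from the first item. At ranks up to $r$ it follows from well-gradedness, since all cuts have rank at least $r$.

Let $s>r$. By the two items, a value of an argument of rank $s$ is bare, a near link or a far link exactly if that argument is. Labels are inherited, so tidiness is preserved.

At rank $r$, label plain types old and cut types local. An old argument that is not bare comes from clause 6. If it were a near link, its head would be a component of a rank-$r$ parameter of $B$, and that parameter would be the head of the source argument. The source argument would then be a near link, contrary to clause 6.

A local argument is the value of a hole, so it is not bare. It arises from factoring the translation of a near link $\lambda\vec y.z\vec D$. We show that, if its head is a cut of rank $r$, this cut is a component of $z$. It is then a near link with a local head, as required.

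In any translated expression, every head that is a cut of rank $r$ lies inside an argument of a head of rank at least $r$. Indeed, if the source head is split or a terminal, the translation starts with a head of rank at least $r$ that is not a cut of rank $r$. Otherwise we use induction on the arguments.

This applies to the arguments $\vec D^*$. When they are substituted into the template of $z$, their cuts of rank $r$ stay below these enclosing heads, none of which becomes the root. Below the root, factorisation passes only through heads of rank less than $r$. So it does not reach any cut of rank $r$ from $\vec D^*$. The only other cuts of rank $r$ are those in the template of $z$. ∎

## 7. Approximants and a Gap Lemma

We now prepare the lower bound. A *direction* chooses one child for each terminal of positive arity, and so determines a run from each state.

The initial occurrence of $S$ has *generation* $0$. Rewriting an occurrence of generation $i$ introduces non-terminals of generation $i+1$, and copying preserves generations. The *$K$-th approximant* of a non-terminal is the finite term obtained by unfolding $K$ generations and replacing the remaining non-terminals by $\lambda\vec z.\bot$. Here $\bot$ is a new constant. We write $U^K$ for $U$ with every non-terminal replaced by its $K$-th approximant.

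**Lemma 7.1.** *For a scheme of level at most $k$, where $k\ge1$, there are constants $K,c$ with the following properties.*

1. *If the run from a state $U$ in some direction meets the terminal $\mathfrak f$, then so does the run from $U^K$.*
2. *Suppose the run from $S$ in some direction is infinite. For $N\ge1$, let $U_N$ be its first state whose head is a non-terminal of generation $N$. Then the depth at which $U_N$ occurs, and the height of the tree of $U_N^K$, are at most $\exp_{k-1}(cN)$.*

*Proof.* Consider the hierarchy of monotone functions over $\{\bot<\top\}$. There are finitely many interpretations of the terminals in it. Choose $K$ such that, for all of them, the least fixed point of the rules is reached after $K$ iterations.

For (1), interpret $\mathfrak f$ as constantly $\top$, other nullary terminals as $\bot$, and the remaining terminals as projections in the given direction. A state denotes $\top$ exactly if its run meets $\mathfrak f$. The terms $U$ and $U^K$ have the same denotation.

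For (2), the state $U_N$ exists because finite simply-typed terms normalise. Its head is a copy of an occurrence $o$ in the unfolding of $S$. Unfold only the $N$ ancestors of $o$. This gives a term $C$ of size $O(N)$.

Treat $o$ as the symbol to be met. As in (1), the run still reaches it when the other non-terminals in $C$ are replaced by their $K$-th approximants. Use their $2K$-th approximants instead, and the $K$-th approximant for $o$. The resulting term has size $O(N)$. Its run reaches $U_N$ with at least $K$ unfoldings left for every non-terminal. So its tree contains the path to $U_N$, followed by an extension of the tree of $U_N^K$.

It remains to bound the height of this tree, by the usual estimate for normalisation (compare [7]). Pass to $\eta$-long form, treat $(\lambda\vec z.e)\vec A$ as one redex, and measure size by the number of heads and redexes. Contracting this redex gives size at most $|e|(1+\max|A_i|)$. Contracting all redexes of the highest order from the inside out therefore takes size $n$ to at most $2^n$, and leaves only redexes of lower order. After $k-1$ rounds, all remaining redexes bind variables of ground type. For such a term the height of the normal form is at most the size, since substitution at most adds heights. ∎

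**Definition 7.2.** A *layered family* is a sequence $G_N$ of ranked schemes without recursion, over unary terminals and $\mathsf{nil}$. The scheme $G_N$ consists of a fixed bottom block of rules, $N$ copies of a fixed middle block, and a fixed top block containing $S$. A rule uses only non-terminals defined earlier in its own block or in the block immediately below.

**Remark 7.3.** Each $G_N$ generates a finite word. Given a regular property of words, interpret $\iota$ by the states of a deterministic automaton reading from right to left, and take the full type hierarchy. The middle block denotes a map of a finite set to itself. Its powers are ultimately periodic, and hence so is the truth of the property as a function of $N$.

**Lemma 7.4 (Gap Lemma).** *For every layered family there is $p\ge1$ such that, on each residue class of $N$ modulo $p$, the length of the word of $G_N$ is bounded or is $\Omega(N)$.*

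*Proof.* We first reduce to monotone families. Translate $G_N$ in Setting I, computing a consistent assignment from the bottom upwards. The assignments of successive middle blocks are ultimately periodic. For large $N$ in a fixed residue class, the targets thus form a layered family again, with one period as its middle block. By Theorem 5.1, lengths change by a bounded factor. Repeating this for $r=0,\dots,k-1$ makes the family monotone.

Call an abstraction *rising* if its head has strictly greater rank than it has itself. This includes terminal heads. Call a copy of the middle block *active* if the run enters one of its rising abstractions. By Lemma 3.3, a phase enters at most $k+1$ rising abstractions. So the number of active copies is at most $k+1$ times the length of the word, counting $\mathsf{nil}$.

To test whether copy $i$ is active, let its rising abstractions output a marker, and ask whether the word contains it. In the semantics of Remark 7.3, the middle part then denotes $g^{N-i}\circ g'\circ g^{i-1}$, for fixed maps $g,g'$ of a finite set. Hence activity is ultimately periodic in both $i$ and $N-i$. On each suitable residue class of $N$, either $\Omega(N)$ copies are active, or all active copies lie within a fixed distance of the two ends.

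In the first case we are done. In the second, replace the body of every rising abstraction in the inner copies by $\bot$. This does not change the word. The inner copies are now *flat*: each abstraction has body $\bot$ or a head of its own rank.

Flatness is preserved by substitution and normalisation. This follows by the induction of Lemma 4.5, since the head of a flat abstraction is never one of its parameters. Unfold all inner copies and normalise. We obtain flat definitions of the non-terminals of the highest inner copy in terms of those just below the lowest one. Ranks strictly decrease along every path of a flat term, so there are only finitely many such definitions. Thus only finitely many words occur. ∎

## 8. Proof of the Lower Bound

Fix $k\ge2$, and let $w_n$ and $T_k$ be as in Example 2.3. The plan is as follows. A fast scheme for $T_k$ has to work periodically along the rightmost path. Its states then converge to a term of lower level, and such a term cannot print $w_\infty$.

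**Lemma 8.1.** *No scheme of level at most $k-1$ generates $w_\infty$.*

*Proof.* Suppose one does. By Lemma 7.1(1), reaching the next $\mathsf b$ takes at most $K$ further generations. So the $m$-th $\mathsf b$ is output before $U_{mK}$ is reached. By Lemma 7.1(2), it has depth at most $\exp_{k-2}(cmK)$. But its depth is at least $\exp_{k-1}(m-2)$, a contradiction for large $m$. ∎

The *trace* of a run is the sequence of the heads of its states. We also run applicative terms with variables; such a run stops when a variable becomes the head.

**Lemma 8.2.** *Suppose the run from a state $V_0$ has an infinite periodic trace, and let $V_j$ be its state after $j$ periods. After replacing the period by a multiple, there are an applicative term $l$ and substitutions $\sigma,\theta$ such that*

$$V_j=l\sigma^j\theta\qquad\text{for all }j.$$

*The variables have argument types of symbols of the scheme, and $\sigma$ maps none of them to a variable.*

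*Proof.* Call an occurrence of a symbol in $V_0$ *used* if a copy of it ever becomes the head. An occurrence in an argument can be used only after the symbol to which that argument is attached. Obtain $l$ from $V_0$ by replacing the maximal arguments with unused heads by distinct variables. Then $V_0=l\theta$ for some $\theta$, and $l$ has the same infinite trace.

Every applicative term $t$ with this trace is an instance of $l$. To see this, let $l_n$ be the part of $l$ used in the first $n$ steps, with distinct variables elsewhere. Suppose that $t$ is an instance of $l_n$. The runs of $t$ and $l$ are then instances of the run of $l_n$ for $n$ steps. If a variable of $l_n$ now becomes the head, the corresponding subterms of $t$ and $l$ have the same head and the same type. So they have the same number of arguments, and $t$ is an instance of $l_{n+1}$. Eventually $l_n=l$.

Running $l$ for one period gives a term with the same trace, and hence a term $l\sigma$. It follows that $V_j=l\sigma^j\theta$.

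A suitable power of $\sigma$ maps every variable either to a non-variable or to a variable that it fixes. Pass to this power, and replace the fixed variables everywhere by their images under $\theta$. ∎

**Theorem 8.3.** *If $G$ has level at most $k$ and generates $T_k$, then $\delta_G(d)=\Omega(d)$.*

*Proof.* Consider the run along the rightmost path, with states $U_N$ as in Lemma 7.1. Let $n_N$ be the depth of $U_N$. The leftmost path of its tree is $\mathsf f\,w_{n_N}\mathsf{nil}$. By Lemma 7.1(1), this path belongs to the tree of $U_N^K$. Its length is at least $\exp_{k-1}(n_N-1)$ when $n_N\geq1$. So Lemma 7.1(2) gives

$$n_N\le cN+1.\tag{$*$}$$

Let $u_N$ be the part of the trace from $U_N$ up to, but excluding, $U_{N+1}$. The words $u_N$ are generated by a layered family, as follows.

Use one copy of the rules for each generation $0,\dots,N$. Let each rule first output its name, and replace $\mathsf f\,x\,y$ by a unary letter applied to $y$. Let the rules of generation $N$ output a marker before their name, and replace the non-terminals of generation $N+1$ by $\lambda\vec z.\mathsf{nil}$. Then $u_N$ is the output after the first marker, with further markers omitted.

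To keep just this part, replace $\iota$ by $(\iota\to\iota\to\iota)\to\iota$ and pass a Church Boolean $s$, initially false. A letter $\mathfrak g$ becomes $\lambda xs.\,s\,(\mathfrak g(xs))\,(xs)$, the marker becomes $\lambda xs.\,x\,\mathrm{true}$, and $\mathsf{nil}$ becomes $\lambda s.\mathsf{nil}$. This raises the level, but Lemma 7.4 holds at every level.

*Case 1: the lengths $|u_N|$ are unbounded.* By Lemma 7.4, they are $\Omega(N)$ on some residue class. So $\Omega(N^2)$ steps precede $U_N$. By $(*)$ these steps belong to $O(N)$ nodes, all of depth at most $cN+1$. Hence $\delta_G(cN+1)=\Omega(N)$. As $\delta_G$ is non-decreasing, the theorem follows.

*Case 2: the lengths $|u_N|$ are bounded.* Only finitely many words $u_N$ occur. By Remark 7.3, their sequence is ultimately periodic, and hence so is the trace. Apply Lemma 8.2 to its periodic part. Each period contains the same positive number of letters $\mathsf f$, so $V_j=l\sigma^j\theta$ has depth $\Theta(j)$.

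We claim that there is $m$ such that, for every $j$, the leftward run of $l\sigma^j$ fails to output $\mathsf f$ followed by the first $m$ letters of $w_\infty$.

Suppose that, on the contrary, for each $m$ some $l\sigma^j$ outputs these letters. By Lemma 7.1(1), the leftward run of $V_j^K$ reaches $\mathsf{nil}$, so it never meets $\bot$. Therefore $(l\sigma^j)^K$ outputs these letters as well.

Now regard the variables $y$ of $l$ as non-terminals, with the rules

$$S'=l^K,\qquad y=(y\sigma)^K.$$

Replace $\mathsf f$ by the first projection, and bring the right-hand sides into long normal form. The new non-terminals have order at most $k-1$, and those of $G$ have disappeared. So all bound variables have order at most $k-2$, and this is a scheme of level at most $k-1$. Its output starts with every finite prefix of $w_\infty$. This contradicts Lemma 8.1 and proves the claim.

For large $j$, the leftward run of $V_j$ does output $\mathsf f$ and these $m$ letters. By the claim, the run of $l\sigma^j$ reaches a variable before it has done so. Consequently, replacing all variables by $\lambda\vec z.\bot$, instead of using $\theta$, changes one of the first $m+1$ terminals on this path.

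Since $\sigma$ maps no variable to a variable, all variables have depth at least $j$ in the lambda-tree of $l\sigma^j$. Closed lambda-trees of ground type that agree in their first $j$ levels have continuous normal forms that agree in their first $j$ levels [1, Section 5]. So the last of these $m+1$ terminals has depth at least $j$ in $V_j^\beta$.

One of the $m+1$ blocks concerned therefore has length at least $(j-m)/(m+1)$. It lies above a node of depth $O(j)$ in $T_k$. Since $m$ is fixed, $\delta_G(d)=\Omega(d)$. ∎

## 9. Optimal Delay

**Theorem 9.1.**

1. *From a total recursion scheme of level at most $k$, where $k\ge1$, one can compute a scheme of level at most $k$ that generates the same tree with delay $O(d)$.*
2. *For every $k\ge2$, the total tree $T_k$ has a scheme of level $k$, and all its schemes of level at most $k$ have delay $\Omega(d)$.*

*Proof.* Part (2) is Example 2.3 together with Theorem 8.3.

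For part (1), pass to a ranked scheme. Translate in Setting I for $r=0,\dots,k-1$, and then in Setting II for $r=k-1,\dots,1$. By Lemmata 6.1 and 6.2, the result is monotone and its ranks $1,\dots,k-1$ are tidy. Replace each link of rank $0$ by the bare variable that is its body. Proposition 3.5 now applies.

By Theorem 5.1, the tree is the original one with boundedly many ticks, of the various kinds, above each node. A node of original depth $d$ therefore corresponds to boundedly many phases, all numbered $O(d+1)$. Turn the ticks into non-terminals denoting the identity, forget ranks, and factor out the abstractions. The resulting scheme has level at most $k$ and generates the original tree. Its delay is $O(d)$ by Remark 2.2. All the constructions are effective. ∎

**Remark 9.2.** After the transformation, a whole path of length $d$ is computed with $O(d^2)$ beta-reductions, whatever the level. For $k=1$ the proof of Proposition 3.5 gives bounded delay. We have made no attempt to limit the size of the new scheme or the constant factors.

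**Remark 9.3.** The restriction on the level in part (2) cannot be dropped. The tree $T_2$ is also generated by the following scheme of level 3.

$$\begin{aligned}
S&=F\,E, & F\Phi&=\mathsf f\,(\Phi I)\,(F(H\Phi)),\\
Eg&=\mathsf{nil}, & H\Phi g&=\mathsf b(\mathsf a(g(\Phi(Dg)))),\\
Ix&=x, & Dgx&=\mathsf a(g(gx)).
\end{aligned}$$

Indeed, $D^iI$ prints $2^i-1$ letters $\mathsf a$. Every rule other than those for $S$ and $I$ starts with a terminal, and $I$ is applied at most twice in succession. So the delay is bounded.

Thus a higher level can buy time even for a tree that does not need that level. We leave open whether every total tree generated by a recursion scheme has a scheme of bounded delay at some higher level. The argument of Section 8 does not address this: with one more level available, the limit of the states may be able to print $w_\infty$, as it is in Remark 9.3.
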